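# Optimal Learning Bounds Along the Path of Bilevel Conformal Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training fits a classifier so that its conformal prediction sets are small. The bilevel method DPSM of Shi et al. (2025) has a learning bound of $\tilde O(1/\sqrt n)$, but this bound concerns one classifier fixed in advance and an exactly computed quantile. During training, the quantile is learned from mini-batches and the classifier adapts to it. We propose *Tree Quantile Tracking (TQT)*, a stochastic first-order solver for the lower-level problem. Under TQT, the same learning error is $\tilde O((1+V)^{1/4}/\sqrt n)$ simultaneously for all iterates, where $V$ is the total distance travelled by the scores. The classifier may depend on the $n$ samples in any way through the learned quantiles. The bound involves neither the capacity of the model class nor the number of iterations. We prove that this rate is optimal among all lower-level solvers, up to one logarithm. In contrast, solving the lower level exactly can produce a constant learning error.

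## 1. Introduction

Conformal prediction turns a classifier into a set-valued predictor that contains the true label with probability at least $1-\alpha$ (Vovk et al., 2005). The size of the sets depends on the classifier. Conformal training therefore adds a smoothed set size to the training loss (Stutz et al., 2022). This term depends on a quantile of the scores, which changes whenever the classifier does.

Shi et al. (2025) learn the quantile in the lower level of a bilevel problem, in a method called Direct Prediction Set Minimization (DPSM). Their main result, Theorem 4.1, shows that the resulting loss is within $\tilde O(1/\sqrt n)$ of the population loss for any fixed classifier. Two gaps separate this result from training. First, a stochastic update lags behind a moving quantile. Second, the iterates depend on the sample, so a bound for a fixed classifier does not apply to them. The two gaps conflict, because a more accurate quantile reveals more about the sample. We therefore ask: *can the $1/\sqrt n$ learning bound hold at every iterate of a stochastic algorithm, with no limit on the capacity of the model?*

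We show that it can, and we determine how the bound must grow with the length $V$ of the training path.

**Contributions.**

- We develop TQT, a stochastic lower-level solver whose total cost is that of $O(\sqrt{1+V}\log n)$ forward passes over the sample.
- We prove a learning bound of $\tilde O((1+V)^{1/4}/\sqrt n)$ for all iterates at once, at both the exact and the learned quantile (Theorem 3). The case $V=0$ recovers the rate of Shi et al.
- We prove a lower bound of $\Omega(V^{1/4}/\sqrt n)$ for every solver, for all $V$ between a constant and $n^2$ (Theorem 4).
- We show that the exact solver can have constant error already at $V=2$ (Proposition 2).

## 2. Related Work

**Conformal training.** Stutz et al. (2022) and Einbinder et al. (2022) use mini-batch quantiles. DPSM learns the quantile by stochastic gradient descent (SGD), and Jia et al. (2025) avoid it with a rank-based surrogate. Guarantees for a data-dependent model are available for classes of bounded capacity (Bai et al., 2022) and for finite libraries (Yang and Kuchibhotla, 2025; Wu et al., 2026). Online conformal prediction tracks a quantile under distribution drift (Gibbs and Candès, 2021; Liang et al., 2026). Here the drift comes from the model, so one example can be scored by both an old and a new model. TQT exploits this.

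**Adaptive data analysis.** A sample can answer $T$ adaptive queries with error $\tilde O(T^{1/4}/\sqrt n)$ (Dwork et al., 2015; Bassily et al., 2016). Blanc (2023), building on Feldman and Steinke (2018), showed that subsampling alone achieves this. Our Lemma 5 is a version of his theorem. For leaderboards, Blum and Hardt (2015) and Hardt (2017) obtain rates $n^{-1/3}$ and $n^{-2/5}$. Our lower bound adapts the interactive fingerprinting and one-time-pad arguments of Hardt and Ullman (2014) and Steinke and Ullman (2015). Like Lyu and Talwar (2025), it uses accuracy on both the sample and the population.

**Estimating differences on a tree.** Dyadic sums are standard in private counting (Dwork et al., 2010; Chan et al., 2011). Asi et al. (2021) use a tree for variance reduction in private optimization. In robust streaming, Woodruff and Zhou (2021) estimate differences at several scales, and Attias et al. (2023) combine this with privacy. TQT brings these ideas to the discontinuous gradient of the pinball loss.

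The table shows what existing tools give for $T$ iterates and $1\le V\le\min\{T,n^2\}$, ignoring logarithms. The fifth row is our calculation: it solves $\varepsilon=(V/\varepsilon)^{1/4}/\sqrt n$.

| Approach | Learning bound |
|---|---|
| Shi et al. (2025), one fixed model only | $n^{-1/2}$ |
| Uniform convergence, capacity $d$ | $\sqrt{d/n}$ |
| Quantile SGD, one pass | $(V/n)^{1/3}$ |
| Adaptive queries in every round | $T^{1/4}n^{-1/2}$ |
| Adaptive queries after each move of size $\varepsilon$ | $V^{1/5}n^{-2/5}$ |
| **This paper, upper and lower bound** | $V^{1/4}n^{-1/2}$ |

## 3. Background and Motivation

**Notations.** There are $K$ labels. The sample $\mathcal D$ consists of $n\ge3$ i.i.d. points $Z_l=(X_l,Y_l)\sim P$, with empirical measure $P_n$. Each classifier $f\in\mathcal F$ has a non-conformity score $S_f(x,y)\in[0,1]$, such as the HPS score $1-f(x)_y$. Other bounded scores can be rescaled, and any randomization of the score is included in $X$.

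Let $F_f$ and $\widehat F_f$ be the distribution functions of $S_f(X,Y)$ under $P$ and $P_n$. Define
$$Q_f=\min\{q:F_f(q)\ge1-\alpha\},\qquad \widehat Q_f=\min\{q:\widehat F_f(q)\ge1-\alpha\},$$
and let $\alpha_0=\min\{\alpha,1-\alpha\}$. The letter $C$ denotes a universal constant that may change between lines.

**The DPSM loss.** With the sigmoid $\sigma_\tau(u)=1/(1+e^{-u/\tau})$, the soft set sizes are
$$\ell(f,q)=\mathbb E\sum_y\sigma_\tau(q-S_f(X,y)),\qquad \widehat\ell(f,q)=\frac1n\sum_{l=1}^n\sum_y\sigma_\tau(q-S_f(X_l,y)).$$
The population conformal loss is $\mathcal L_c(f)=\ell(f,Q_f)$. The lower level of DPSM minimizes the empirical pinball loss, whose smallest minimizer is $\widehat Q_f$. The implicit DPSM loss is therefore $\bar{\mathcal L}_c(f)=\widehat\ell(f,\widehat Q_f)$. Shi et al. prove that $|\bar{\mathcal L}_c(f)-\mathcal L_c(f)|\le\tilde O(1/\sqrt n)$ with high probability for each fixed $f$.

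**Training protocol.** In round $t=1,2,\dots$, a *trainer* submits a classifier $f_t$ and a number $V_t$ satisfying
$$0=V_1\le V_2\le\dots\le V,\qquad \|S_{f_t}-S_{f_{t-1}}\|_\infty\le V_t-V_{t-1}.$$
A possibly randomized *solver*, which holds $\mathcal D$ and does not know $P$, returns a threshold $q_t$. The trainer is any function of the earlier thresholds and of side information independent of $\mathcal D$ and of the solver's randomness. The side information may include other training data, or $P$ itself.

Thus $\mathcal D$ is a split reserved for the lower level. Shi et al. also take classification gradients on that split. No capacity-free bound can allow unrestricted access, since a trainer that reads $\mathcal D$ can change the scores of just those $n$ points.

For scores that are Lipschitz in the parameters, $V_t$ can be taken proportional to the length of the parameter path. With bounded gradients and $T$ rounds, step sizes $1/t$ give $V=O(\log T)$, and step sizes $1/\sqrt T$ give $V=O(\sqrt T)$.

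We measure the learning error in round $t$ by
$$\mathrm{err}_t=\max\Big\{|\bar{\mathcal L}_c(f_t)-\mathcal L_c(f_t)|,\ |\widehat\ell(f_t,q_t)-\mathcal L_c(f_t)|,\ |\ell(f_t,q_t)-\mathcal L_c(f_t)|\Big\}.$$
The first term is the quantity bounded by Shi et al. The other two concern the threshold actually used in training.

**Assumption 1 (Bi-Lipschitz scores at resolution $n^{-1/2}$).** Let $\kappa=3/\sqrt n$. There are $L_1\in(0,1]$ and $L_2>0$ such that every $f\in\mathcal F$ satisfies:

1. $P(a\le S_f(X,Y)\le b)\le(b-a)/L_1+\kappa$ for all $a\le b$.
2. $F_f(Q_f+L_2r)\ge1-\alpha+r-\kappa$ and $F_f(Q_f-L_2r)\le1-\alpha-r+\kappa$ for all $0<r<\alpha_0$.

**Remark.** The assumption holds if the score has a density between $1/L_2$ and $1/L_1$ on an interval that supports it. Shi et al. assume instead that the order statistics satisfy $L_1|i-j|/n\le|S_{(i)}-S_{(j)}|\le L_2|i-j|/n$. If that condition holds with probability at least $1/2$ for each fixed $f$, and $n^{-1/2}<\alpha_0$, then Assumption 1 follows (Appendix A).

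The bound for a fixed classifier does not extend to the iterates, even if the lower level is solved without error.

**Proposition 2 (Failure of the exact solver).** *Let $K=2$, use the HPS score, and suppose $q_t=\widehat Q_{f_t}$ in every round. There are $P$ and $\mathcal F$ satisfying Assumption 1 with $L_1=L_2=1/2$, and a trainer with $V=2$, such that almost surely*
$$\bar{\mathcal L}_c(f_{2n+1})-\mathcal L_c(f_{2n+1})\ge\sigma_\tau(1/2)-1/2>0 .$$

A good solver must therefore follow the quantile closely while revealing little about $\mathcal D$.

## 4. Tree Quantile Tracking Method

We first describe the solver and its learning bound. We then show that no solver has a better rate.

### 4.1 Stochastic Algorithm and Learning Bound

A subgradient of the pinball loss at $u$ is $\widehat F_f(u)-(1-\alpha)$, so the solver needs the coverage of the current pair $(f,u)$. Two pairs at distance $d$ disagree on a fraction of order $d$ of the examples. Their difference in coverage can thus be estimated to accuracy $\gamma$ from about $d/\gamma^2$ draws. TQT writes the current coverage as a sum of logarithmically many such differences.

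The solver works in *ticks* $k=1,2,\dots$, and a round may contain any number of ticks, including none. Let $\pi(k)$ be $k$ with its lowest nonzero binary digit cleared. Tick $k$ has a model $g_k$, a threshold $u_k$, and a coverage indicator $h_k(z)=\mathbb 1[S_{g_k}(z)\le u_k]$.

> **Algorithm 1: Tree Quantile Tracking (TQT)**
>
> Set $\gamma=(1+V)^{1/4}/\sqrt n$, $k=0$, $g_0=f_1$, $v_0=0$, $u_0=-\gamma$, $u_1=0$ and $G_0=0$.
>
> In round $t$, receive $(f_t,V_t)$. While $k<N_t:=\lceil(1+V_t)/\gamma\rceil$:
>
> 1. Increase $k$ by one. Set $g_k=f_t$ and $v_k=V_t$.
> 2. Set $d_k=v_k-v_{\pi(k)}+\gamma(k-\pi(k))$ and $b_k=\lceil d_k/\gamma^2\rceil$.
> 3. Draw $z_1,\dots,z_{b_k}$ uniformly with replacement from $\mathcal D$, and set
> $$G_k=G_{\pi(k)}+\frac1{b_k}\sum_{j=1}^{b_k}\big(h_k(z_j)-h_{\pi(k)}(z_j)\big).$$
> 4. Set $u_{k+1}=u_k+\gamma\,\mathrm{sign}(1-\alpha-G_k)$.
>
> Return $q_t=u_{k+1}$.

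The algorithm does not need $L_1$ or $L_2$ and adds no artificial noise. It only has to store the $O(\log n)$ checkpoints $k,\pi(k),\pi(\pi(k)),\dots$

**Theorem 3 (Learning bound along the training path).** *There is a universal constant $C_0$ with the following property. Suppose Assumption 1 holds, let $\delta\in(0,1)$, and suppose*
$$r:=C_0\,\frac{(1+V)^{1/4}\log(n/\delta)}{\sqrt{L_1n}}<\alpha_0 .$$
*For every trainer interacting with TQT, with probability at least $1-\delta$,*
$$\sup_{t\ge1}\ \mathrm{err}_t\ \le\ K\Big(1+\frac{1+L_2}{\tau}\Big)\,r\ =\ \tilde O\Big(\frac{(1+V)^{1/4}}{\sqrt n}\Big).$$
*TQT makes $O(n\sqrt{1+V}\log n)$ draws in total.*

**Remark.** If $V$ is polylogarithmic in $n$, every iterate has the $\tilde O(1/\sqrt n)$ bound that Shi et al. proved for a single fixed model. This holds in particular against the trainer of Proposition 2. In this regime, the earlier tools in Section 2 that depend only on the path length give at best $n^{-2/5}$.

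### 4.2 Optimality of the Learning Bound

The next result applies to all solvers, including those that read the whole sample in every round and have unlimited computation.

**Theorem 4 (Lower bound).** *Fix $\alpha$, $\tau$ and $K\ge2$. There are a universal constant $V_0$ and a constant $c=c(\alpha,\tau)>0$ such that the following holds whenever $V_0\le V\le n^2$. There is a class $\mathcal F$ with HPS scores such that, for every solver, some distribution satisfying Assumption 1 with $L_1=1/2$, $L_2=2$ and some trainer with budget $V$ give*
$$\mathbb P\Big(\sup_t\mathrm{err}_t\ge cK\,\frac{V^{1/4}}{\sqrt n}\Big)\ge0.9 .$$

**Remark.** Theorems 3 and 4 match in $n$, $V$ and $K$ up to one logarithm. The lower bound uses the fact that $\mathrm{err}_t$ includes the empirical DPSM loss. It shows that a solver whose thresholds are much more accurate than $V^{1/4}/\sqrt n$ allows that loss to be overfitted.

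## 5. Conclusion

We extended the learning bound of bilevel conformal training from one fixed classifier to all iterates of a stochastic algorithm. When the lower level has its own split, the optimal bound is $\tilde\Theta(V^{1/4}/\sqrt n)$, with no restriction on the capacity of the model. Our results control the conformal loss along any path that the trainer takes. They do not assert that the nonconvex upper level converges.

## A. Proofs for Section 3

### A.1 Proof for the remark after Assumption 1

The DKW inequality (Massart, 1990) states that $\mathbb P(\|\widehat F_f-F_f\|_\infty>x)\le2e^{-2nx^2}$. Since $2e^{-2}<1/2$, some sample satisfies both the order-statistic condition and $\|\widehat F_f-F_f\|_\infty\le n^{-1/2}$. Fix such a sample and write $Q=Q_f$.

Consecutive scores are at least $L_1/n$ apart, so $[a,b]$ has empirical mass at most $(b-a)/L_1+1/n$. This gives part 1.

Consecutive scores are also at most $L_2/n$ apart. Since $n^{-1/2}<\alpha_0$, we have $\widehat F_f(Q)>0$ and $\widehat F_f(Q^-)<1$. Hence
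$$\widehat F_f(Q+L_2r)\ge\min\{1,\widehat F_f(Q)+r-1/n\},\qquad \widehat F_f(Q-L_2r)\le\max\{0,\widehat F_f(Q^-)-r+1/n\}.$$
Part 2 follows from $F_f(Q^-)\le1-\alpha\le F_f(Q)$. ∎

### A.2 Proof for Proposition 2

Let $X$ be uniform on $[0,1]$, let $Y=1$, and let $S_{f_1}(x,1)=x/2$. The class consists of all modifications of $f_1$ at finitely many inputs. Every true-label score is then uniform on $[0,1/2]$, so Assumption 1 holds and $Q_f\le1/2$.

After round $t$, the trainer marks the input $2q_t$ if it lies in $[0,1]$. It then raises the true-label score of every marked input by $1/n$, capped at $1$. It stops at round $2n+1$, so $V=2$.

Scores never decrease, so $q_t$ is nondecreasing. The sample points of rank below $\lceil(1-\alpha)n\rceil$ are therefore never marked, and $q_t$ is the smallest score among the remaining points.

If the point attaining $q_{t+1}$ was already marked, then $q_{t+1}\ge\min\{1,q_t+1/n\}$. Otherwise it becomes marked, which can happen at most $n$ times. Hence $q_{2n+1}=1$.

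The two labels have scores $s$ and $1-s$. For $f=f_{2n+1}$, this gives $\widehat\ell(f,1)\ge1/2+\sigma_\tau(1/2)$ and $\ell(f,Q_f)\le\ell(f,1/2)=1$. ∎

## B. Proof for Theorem 3

We need one technical lemma, a moment form of the subsampling theorem of Blanc (2023). Its proof is in Section B.1.

**Lemma 5 (Generalization under subsampling).** *Let $I_1,\dots,I_m$ be independent and uniform on $\{1,\dots,n\}$, and independent of $\mathcal D$. Let $y_i=\phi_i(Z_{I_i})$, where the function $\phi_i$ takes values in $\{-1,0,1\}$ and is determined by $y_1,\dots,y_{i-1}$. Let $\psi$ be a $[0,1]$-valued function determined by $y_1,\dots,y_m$. For every even $p\ge2$,*
$$\big(\mathbb E|P_n\psi-P\psi|^p\big)^{1/p}\le\frac{8\sqrt{mp}}n+\sqrt{\frac{5p}n}.$$

We also use the inequality of Freedman (1975). If a martingale $M$ starts at zero and has increments bounded by $b$ in absolute value, then
$$\mathbb P\big(|M|>\sqrt{2\nu x}+bx,\ \langle M\rangle\le\nu\big)\le2e^{-x},$$
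where $\langle M\rangle$ is the sum of the conditional variances.

Condition on the trainer's side information and write $\iota=\log(n/\delta)\ge1$. We take $C_0\ge2$, so that $2\gamma\le r<1$ and $1+V\le n^2$.

**Step 1: number of draws.** There are at most $N=\lceil(1+V)/\gamma\rceil\le2n^2$ ticks. Let $J=1+\lfloor\log_2N\rfloor\le C\log n$. The intervals $(\pi(k),k]$ have at most $J$ different lengths, and intervals of equal length are disjoint. Hence
$$\sum_kd_k\le J(V+\gamma N)\le2J(1+V).$$
Since $d_k\ge\gamma\ge\gamma^2$, we have $b_k\le2d_k/\gamma^2$. The number of draws is thus at most
$$m=\lfloor4J(1+V)/\gamma^2\rfloor\le4Jn\sqrt{1+V}.$$
In particular, $\sqrt m/n\le2\sqrt J\gamma$.

**Step 2: generalization.** Each draw affects the interaction only through the value $h_k(z)-h_{\pi(k)}(z)\in\{-1,0,1\}$. Lemma 5 therefore applies, after padding with constant queries. For each $k\le N$, consider the five functions
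$$h_k,\qquad|h_k-h_{\pi(k)}|,\qquad\mathbb 1[S_{g_k}\le Q_{g_k}\pm L_2r],\qquad\frac1K\sum_y\sigma_\tau\big(Q_{g_k}-S_{g_k}(\cdot,y)\big),$$
set to zero if tick $k$ never occurs. All of them are determined by the answers.

Let $p$ be the smallest even integer exceeding $\log(10N/\delta)$, so that $p\le C\iota$. By Markov's inequality and a union bound, there is an event $E$ of probability at least $1-\delta/2$ on which all these functions satisfy
$$|P_n\psi-P\psi|\le\beta:=C\gamma\iota. \tag{1}$$

**Step 3: accuracy of the gradient estimates.** If $h_i(z)\ne h_{\pi(i)}(z)$, then $|S_{g_i}(z)-u_i|\le d_i$. By Assumption 1 and (1), on $E$,
$$P_n|h_i-h_{\pi(i)}|\le2d_i/L_1+\kappa+\beta. \tag{2}$$

Fix $k$, and let $\mathcal A$ consist of the nonzero terms of $k,\pi(k),\pi(\pi(k)),\dots$ Since $h_0=0$,
$$G_k-P_nh_k=\sum_{i\in\mathcal A}\ \sum_{z\text{ drawn at tick }i}\frac{(h_i-h_{\pi(i)})(z)-P_n(h_i-h_{\pi(i)})}{b_i}.$$
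Given $\mathcal D$, the right side is a martingale in the successive draws, with ticks that never occur contributing zero. Its increments are bounded by $2/b_i\le2\gamma$.

The numbers $i-\pi(i)$ for $i\in\mathcal A$ are distinct powers of two, so $\sum_{i\in\mathcal A}1/d_i\le2/\gamma$. By (2) and $\kappa\le3\gamma$, the conditional variances on $E$ sum to at most
$$\sum_{i\in\mathcal A}\frac{\gamma^2}{d_i}\Big(\frac{2d_i}{L_1}+\kappa+\beta\Big)\le\frac{2J\gamma^2}{L_1}+2\gamma(\kappa+\beta)\le\frac{C\gamma^2\iota}{L_1}.$$

Apply Freedman's inequality with $x=\log(4N/\delta)$, take a union bound over $k$, and use (1) for $h_k$. With probability at least $1-\delta$, the event $E$ holds and every tick satisfies
$$|G_k-F_{g_k}(u_k)|\le\beta':=C\gamma\iota/\sqrt{L_1}, \tag{3}$$
where we take $\beta'\ge\beta$. These constants do not depend on $C_0$, so we can choose $C_0$ to ensure $r>\beta'+\kappa$. The rest of the proof works on this event.

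**Step 4: tracking.** By (3) and Assumption 1, $G_k>1-\alpha$ whenever $u_k\ge Q_{g_k}+L_2r$, and $G_k<1-\alpha$ whenever $u_k\le Q_{g_k}-L_2r$. Therefore
$$|u_{k+1}-Q_{g_k}|\le\max\{|u_k-Q_{g_k}|-\gamma,\ L_2r+\gamma\}.$$

Put $e_t=|q_t-Q_{f_t}|$ and $s_t=\gamma N_t-(1+V_t)\in[0,\gamma)$. The initial distance is at most $1\le\gamma N_1$, so $e_1\le L_2r+\gamma$.

Quantiles are $1$-Lipschitz in the supremum norm of the score. Round $t\ge2$ thus moves the target by at most $V_t-V_{t-1}$, and it contains $N_t-N_{t-1}$ ticks. It follows that
$$e_t\le\max\{e_{t-1}+s_{t-1}-s_t,\ L_2r+\gamma\}.$$
By induction, $e_t+s_t\le L_2r+2\gamma$. In particular, for all $t$,
$$|q_t-Q_{f_t}|\le L_2r+2\gamma. \tag{4}$$

**Step 5: the losses.** Fix $t$ and let $g=g_{N_t}$. This model was submitted in a round $t'\le t$ with $N_{t'}=N_t$, so $\|S_{f_t}-S_g\|_\infty\le\gamma$. By (1) and Assumption 1,
$$\widehat F_g(Q_g-L_2r)<1-\alpha<\widehat F_g(Q_g+L_2r).$$
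Thus $|\widehat Q_g-Q_g|\le L_2r$, and
$$|\widehat Q_{f_t}-Q_{f_t}|\le L_2r+2\gamma. \tag{5}$$

Both $\ell$ and $\widehat\ell$ are $K/(4\tau)$-Lipschitz in the threshold and in the supremum norm of the score. The last function in Step 2 therefore gives
$$|\widehat\ell(f_t,Q_{f_t})-\ell(f_t,Q_{f_t})|\le K\beta+K\gamma/\tau .$$
Combining this with (4) and (5),
$$\mathrm{err}_t\le K\beta+\frac{K\gamma}\tau+\frac K{4\tau}(L_2r+2\gamma)\le K\Big(1+\frac{1+L_2}\tau\Big)r. \qquad∎$$

### B.1 Proof for Lemma 5

The leave-one-out comparison and the splitting into groups follow ideas of Blanc (2023). We combine them in a direct moment calculation.

The claim is trivial if $p>n/5$, so assume $p\le n/5$. Put $\bar\psi=\psi-P\psi$ and $\varepsilon=8\sqrt{mp}/n$. Expand
$$\mathbb E(P_n\bar\psi)^p=n^{-p}\sum_{l_1,\dots,l_p}\mathbb E\prod_{a=1}^p\bar\psi(Z_{l_a}).$$

**Claim.** *If exactly $s$ indices occur once in the tuple, the corresponding expectation has absolute value at most $\varepsilon^s$.*

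We first show that the claim suffices. The other $j=p-s$ positions take at most $j/2$ distinct values. For $j\ge2$, the number of ways to fill them is at most
$$\binom n{\lfloor j/2\rfloor}(j/2)^j\le(enj/2)^{j/2}\le(5pn)^{j/2}.$$
The final bound also holds for $j=0,1$. Hence
$$\mathbb E(P_n\bar\psi)^p\le\sum_{s=0}^p\binom ps\varepsilon^s(5p/n)^{(p-s)/2}=\big(\varepsilon+\sqrt{5p/n}\big)^p .$$

**Reduction to likelihood ratios.** The claim is clear for $s=0$, so let $s\ge1$. Let $H$ be the product of the factors with repeated indices, so $|H|\le1$. Choose disjoint groups $B_1,\dots,B_s$ of indices that avoid the repeated ones, each of size $\nu=\lfloor(n-p/2)/s\rfloor$. Then $\nu-1\ge n/(2s)$. Let $B_0$ contain all other indices.

The joint law of the sample and the answers is invariant under permutations of the sample. The expectation in the claim therefore equals $\mathbb E[H\prod_{g=1}^s\bar\psi(Z_{l_g})]$ for any choice of $l_g\in B_g$.

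Condition on which group contains each $I_i$, and let $m_g$ be the number of draws from $B_g$. Given the sample, an answer sequence $y$ has probability $\prod_{g=0}^s\Lambda_g$, where
$$\Lambda_g=\prod_{i:\,I_i\in B_g}P_{B_g}(\phi_i=y_i)$$
and $P_B$ is the empirical measure on $B$. For $l\in B_g$ with $g\ge1$, define $\Lambda_g^{-l}$ in the same way from $B_g\setminus\{l\}$. It vanishes whenever $\Lambda_g$ does. Set $R_l=\Lambda_g^{-l}/\Lambda_g$.

For fixed $y$, the functions $\phi_i$ and $\bar\psi$ are deterministic. The groups are independent, and $\mathbb E[\bar\psi(Z_l)\Lambda_g^{-l}]=0$. We may thus replace each $\Lambda_g$ by $\Lambda_g-\Lambda_g^{-l_g}$. Summing over $y$ gives
$$\mathbb E\Big[H\prod_{g=1}^s\bar\psi(Z_{l_g})\Big]=\mathbb E\Big[H\prod_{g=1}^s\bar\psi(Z_{l_g})(1-R_{l_g})\Big].$$
Averaging over the choices of $l_g$, it suffices to prove
$$\mathbb E\prod_{g=1}^sA_g\le\varepsilon^s,\qquad\text{where }A_g=\frac1\nu\sum_{l\in B_g}|1-R_l|.$$
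We may assume that every $m_g\ge1$, since otherwise $A_g=0$.

**A product supermartingale.** Condition also on the sample, and view each $R_l$ as a running product that starts at $1$. A draw from $B_g$ with answer $y_i$ multiplies $R_l$, for $l\in B_g$, by $1+x_l\ge0$, where
$$x_l=\frac\nu{\nu-1}\Big(\frac1\nu-\frac{\mathbb 1[\phi_i(Z_l)=y_i]}{c}\Big).$$
Here $c$ counts the points of $B_g$ at which $\phi_i$ equals $y_i$. Each answer has probability $c/\nu$, and there are at most three answers. Given the past, it follows that $\mathbb Ex_l=0$ and
$$\mathbb E\,\frac1\nu\sum_{l\in B_g}x_l^2=\frac\nu{(\nu-1)^2}\,\mathbb E\Big[\frac1c-\frac1\nu\Big]\le\frac2{(\nu-1)^2}=:\chi .$$

Let $\varphi(R)=(R-1)^2/(R+1)$. For $R\ge0$ and $x\ge-1$,
$$\varphi(R+Rx)-\varphi(R)-\varphi'(R)Rx=\frac{4R^2x^2}{(1+R)^2(1+R+Rx)}\le4x^2 .$$
With $a_g=\sqrt{2\chi m_g}$, the process
$$U_g=\frac1\nu\sum_{l\in B_g}\Big(\frac{\varphi(R_l)}{2a_g}+\frac{a_g(R_l+1)}2\Big)+\frac{2\chi}{a_g}\cdot\#\{\text{remaining draws from }B_g\}$$
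is therefore a nonnegative supermartingale. It starts at $2a_g=4\sqrt{m_g}/(\nu-1)$. By the AM–GM inequality, its final value is at least $A_g$.

Each draw changes at most one $U_g$, so $\prod_gU_g$ is also a supermartingale. Using $\sum_gm_g\le m$ and AM–GM once more,
$$\mathbb E\prod_{g=1}^sA_g\le\prod_{g=1}^s\frac{4\sqrt{m_g}}{\nu-1}\le\Big(\frac{8s}n\sqrt{\frac ms}\Big)^s\le\varepsilon^s. \qquad∎$$

## C. Proof for Theorem 4

Set
$$T=\lfloor V\rfloor,\qquad w=\frac{\alpha_0}3,\qquad\varepsilon=\frac w{20000}\cdot\frac{T^{1/4}}{\sqrt n},\qquad\zeta=\frac{4\varepsilon}w,\qquad\lambda=10\zeta\sqrt T .$$
Since $T\le n^2$, we have $\varepsilon\le w/2$, $\zeta\le1/100$ and $\zeta^2n\le\sqrt T$.

**Step 1: reduction to quantiles.** Call a run *accurate* if $|q_t-Q_{f_t}|\le\varepsilon$ and $|\widehat Q_{f_t}-Q_{f_t}|\le\varepsilon$ in all rounds.

On $[-1,2]$, the derivatives of $\ell$ and $\widehat\ell$ in $q$ are at least $K\sigma_\tau'(2)$. If $\mathrm{err}_t<K\sigma'_\tau(2)\varepsilon/3$, monotonicity gives $|q_t-Q_{f_t}|\le\varepsilon/3$ and $|q_t-\widehat Q_{f_t}|\le2\varepsilon/3$. It therefore suffices to make the probability of an accurate run at most $0.1$.

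**Step 2: the instance.** There are $M$ *individuals*, where $M$ is large in terms of $n$, $T$ and $\alpha$. Individual $j$ has key bits $\xi_{1j},\dots,\xi_{T+1,j}$. We draw all key bits uniformly at random and fix them by averaging at the end.

Let $Y=1$, and let $U$ be uniform on $[0,1]$. With probability $1-w$, the input is a *background* point $X=U$. Otherwise, $X$ consists of $U$, a uniformly chosen individual $j$, and the key of $j$.

The class has one model for each $i\le T+1$ and each table $c\in\{0,1\}^M$. Its true-label score on a background point is $U$. On an individual, it reads the key from the input and decodes the bit $x_j=c_j\oplus\xi_{ij}$. The score is $wU$ if $x_j=1$ and $1-wU$ otherwise. These are HPS scores once the remaining probability is spread over the other labels. The class does not depend on the keys.

Let $\mu=M^{-1}\sum_jx_j$. The score has a density in $[1/2,2]$ on $[0,1]$, so Assumption 1 holds. On $[w,1-w]$, its distribution function is $(1-w)q+w\mu$. Hence
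$$Q=\frac{1-\alpha-w\mu}{1-w}\in[2w,1-2w]. \tag{6}$$

**Step 3: the trainer.** The trainer knows the keys, so it can choose the decoded bits freely. It submits $T+1$ models, with $V_i=i-1\le V$. It keeps a tally $\theta_j$ for each individual, initially zero, and calls $j$ *active* while $|\theta_j|\le\lambda$.

In round $i\le T$, let $\omega_i$ be the fraction of active individuals. The trainer draws $p_i$ uniformly from $[0,1]$. It assigns independent Bernoulli($p_i$) bits $x_{ij}$ to the active individuals and zeros to the others. Let $\mu_i$ be the mean of all $M$ bits. On receiving $q_i$, it computes
$$a_i=\frac{1-\alpha-(1-w)q_i}{w\max\{\omega_i,1/2\}},\qquad e_i=\max\{-\zeta,\min\{\zeta,a_i-p_i\}\},$$
and adds $e_i(x_{ij}-p_i)$ to each active tally. Thus $|\theta_j|\le\lambda+\zeta\le2\lambda$ always.

In round $T+1$, it draws independent bits $x_{T+1,j}$ with means $1/2+\theta_j/(4\lambda)$. Their average is $\mu_{T+1}$.

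Let $\mathcal I$ be the set of individuals that appear in $\mathcal D$. For $j\notin\mathcal I$, each table entry is masked by a fresh uniform key bit. The joint law is therefore unchanged if these entries are drawn in advance, independently of the sample and the trainer's coins. Condition on them, on $\mathcal D$, and on the solver's randomness. Given the earlier rounds, $a_i$ is then a function only of the bits $x_{ij}$ of the active individuals in $\mathcal I$.

**Step 4: sampled individuals accumulate large tallies.** Define
$$W_i=e_i\sum_{j\in\mathcal I\text{ active}}(x_{ij}-p_i),\qquad D_i=p_i(1-p_i)\,\mathbb 1[|a_i-p_i|<\zeta].$$
Given the past, let $H(p)=\mathbb E[e_i\mid p_i=p]$. This function is Lipschitz and satisfies $|H|\le\zeta$. Differentiating the finite sum over the bits gives, for almost every $p$,
$$p(1-p)H'(p)=\mathbb E[W_i-D_i\mid p_i=p].$$
Integration by parts yields
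$$\mathbb E[W_i-D_i\mid\text{past}]=-\int_0^1(1-2p)H(p)\,dp\ge-\zeta/2 .$$
Also, $\mathbb E[(W_i-D_i)^2\mid\text{past}]\le\zeta^2n+1$. Chebyshev's inequality for the centered sum shows that, with probability at least $0.99$, the final tallies satisfy
$$\sum_{j\in\mathcal I}\theta_j=\sum_{i=1}^TW_i\ \ge\ \sum_{i=1}^TD_i-\frac{T\zeta}2-10\sqrt{T(\zeta^2n+1)}. \tag{7}$$

**Step 5: six further events.** For $M$ large enough, independently of the solver, each of the following has probability at least $0.99$.

(a) No individual is sampled twice, $|\mu_i-\omega_ip_i|\le\varepsilon/T$ for all $i\le T$, and $\mu_{T+1}\le1/2+\varepsilon$. Collisions have probability at most $n^2/M$. The other statements follow from Hoeffding's inequality and the identity $M^{-1}\sum_j\theta_j=\sum_ie_i(\mu_i-\omega_ip_i)$.

(b) $\omega_i\ge1/2$ for all $i$. For $j\notin\mathcal I$, the tally is a martingale with final variance at most $T\zeta^2/4$. So $j$ becomes inactive with probability at most $1/400$. Markov's inequality gives the claim when $M\ge400n$.

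(c) $\sum_{i\le T}p_i(1-p_i)\ge T/6-2\sqrt T$.

(d) At least $wn-5\sqrt n$ sample points are individuals.

(e) $\sum_{j\in\mathcal I}x_{T+1,j}\ge|\mathcal I|/2+\sum_{j\in\mathcal I}\theta_j/(4\lambda)-5\sqrt n$.

(f) For every $q\in[0,1]$, at least $(1-w)qn-2\sqrt n$ sample points are background points with $U\le q$.

Events (c), (d) and (e) follow from Chebyshev's inequality, and (f) follows from the DKW inequality.

**Step 6: contradiction.** Suppose that (7) and (a)–(f) hold and that the run is accurate. By (6), (a) and (b), we have $|a_i-p_i|\le2(\varepsilon/w+\varepsilon)<\zeta$ for every $i\le T$. Then (7) and (c) give
$$\sum_{j\in\mathcal I}\theta_j\ge\frac T6-2\sqrt T-\frac T{200}-15\,T^{3/4}\ge\frac T8,$$
provided that $V_0$ is a large enough universal constant.

Let $f=f_{T+1}$. Since $Q_f-2\varepsilon\ge w$, every sampled individual with bit $1$ has score at most $Q_f-2\varepsilon$. By (a), (d), (e), (f) and (6),
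$$\widehat F_f(Q_f-2\varepsilon)\ge(1-w)Q_f-2\varepsilon+\frac w2+\frac T{32\lambda n}-\frac{10}{\sqrt n}\ge1-\alpha+\frac T{32\lambda n}-3\varepsilon-\frac{10}{\sqrt n}.$$
Our parameters give $T/(32\lambda n)\ge15\,T^{1/4}/\sqrt n$, so the right side exceeds $1-\alpha$. Hence $\widehat Q_f\le Q_f-2\varepsilon$, which contradicts accuracy.

An accurate run therefore has probability at most $0.07$, averaged over the keys. The same bound holds for some fixed choice of keys. Step 1 and $T\ge V/2$ complete the proof. ∎
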